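# How many principal components are universal for high-dimensional covariance matrices in elliptical distributions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal W$ be the sample covariance matrix of $N$ independent elliptical observations in $\mathbb R^M$. We assume that $M/N$ has a positive finite limit and that the population covariance is well conditioned, with a regular right edge. Wen, Xie, Yu and Zhou showed that, under a weak fourth moment condition on the radius, a fixed number of the largest eigenvalues behave as for Gaussian data. We determine how far this extends. Under their condition, taken uniformly in $N$, the joint law of the $k$ largest eigenvalues and their eigenvectors approaches its Gaussian counterpart in total variation whenever $k=O(N/\log^3N)$. This range is optimal. The underlying threshold is governed by the variance $\tau_N$ of the normalized squared radius. For i.i.d. radii satisfying a third moment condition, with $\tau_N$ bounded away from the Gaussian value $2$ and $k\ge N^\varepsilon$, universality holds if and only if $k(1+\tau_N)^3=o(N)$.

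## 1. Introduction

Consider $N$ independent centered observations in $\mathbb R^M$ with covariance matrix $\Sigma$, where $M$ and $N$ are large and comparable. In the elliptical model, after absorbing the factor $N^{-1/2}$, the observations and their sample covariance matrix are

$$
\mathbf x_i=\xi_i\Sigma^{1/2}\mathbf u_i,\qquad \mathcal W=\sum_{i=1}^N\mathbf x_i\mathbf x_i^* .
$$

The directions $\mathbf u_i$ are uniform on the unit sphere and independent of the radii $\xi_i\ge0$. Gaussian data correspond to $N\xi_i^2\sim\chi^2_M$, and we write $\tilde{\mathcal W}$ for $\mathcal W$ in that case. The fluctuation of the radius is measured by

$$
\zeta_i=(N\xi_i^2-M)/\sqrt M .
$$

Wen, Xie, Yu and Zhou [18] proved that the largest eigenvalues of $\mathcal W$ and $\tilde{\mathcal W}$ have the same Tracy–Widom limit under the tail condition

$$
s^2\,\mathbb P(|\zeta_i|\ge s)\to0\quad\text{as }s\to\infty,\text{ uniformly in }N\text{ and }i \tag{1.1}
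$$

(see Remark 2.5 on the uniformity). They also noted the extension to any fixed number of eigenvalues. Principal component analysis often retains many components, and it uses the eigenvectors too. We therefore ask how much of $\mathcal W$ is universal. The answer is as follows.

**Claim 1.** *Let $M/N\to\phi_0\in(0,\infty)$, and let $\Sigma$ satisfy the assumptions of [18]. Under (1.1), the first $k$ eigenvalues and eigenvectors of $\mathcal W$ and $\tilde{\mathcal W}$ are asymptotically indistinguishable if $k=O(N/\log^3N)$. If $k\log^3N/N\to\infty$, there are radii satisfying (1.1) for which the first $k$ eigenvalues distinguish the two matrices with probability tending to one.*

Several later works treat a fixed number of eigenvalues. Radii that do not concentrate are studied in [7, 8]. Edge universality under concentration of quadratic forms is proved in [6, 13, 14]. The closest result is that of Ma, Yu and Zhou [14]. They show that the variance of the norms displaces the edge, and that the displacement reaches the Tracy–Widom scale when $\tau_N=\mathbb E\zeta_1^2$ has order $N^{1/3}$. On the global scale, Hu, Li, Liu and Zhou [10] showed that the central limit theorem for linear spectral statistics depends on $\lim\tau_N$. These results concern weak convergence, and they do not address the joint law of a growing number of components.

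Our main contribution is the threshold between these two scales, namely $k\asymp N/(1+\tau_N)^3$. We prove it for $k\ge N^\varepsilon$ and i.i.d. radii with $\mathbb E|\zeta_1|^3=o(\sqrt N)$; necessity also requires $\tau_N$ to stay away from $2$. No density is assumed for the radius. When $\tau_N\to\infty$, the laws of $\mathcal W$ and $\tilde{\mathcal W}$ are asymptotically singular, so the result cannot come from contiguity. The logarithm in Claim 1 appears because (1.1) allows the empirical variance of the $\zeta_i$ to grow at any rate $o(\log N)$.

Section 2 gives the notation and conditions. Section 3 states the results and outlines the method. Section 4 collects auxiliary lemmas, which are proved in the Appendix. Sections 5 to 8 prove the theorems.

## 2. Notation and basic conditions

The positive constants $c,C$ may change from line to line. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{Tr}A^*B$, and $d_{\rm TV}$ for total variation distance. Lipschitz constants refer to $\|\cdot\|_F$. For a matrix-valued function $b(Y)$, $Db$ is its differential and $\|Db\|_{HS}^2=\sum_{i,j}\|\partial b/\partial Y_{ij}\|_F^2$. Divided differences are written $g[x,y]$. An event holds *with high probability* if its complement has probability $O(N^{-D})$ for every $D$.

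Put $\phi=M/N$, and let $\sigma_1\ge\dots\ge\sigma_M$ be the eigenvalues of $\Sigma$. Define

$$
f(w)=-\frac1w+\frac1N\sum_{i=1}^M\frac{\sigma_i}{1+w\sigma_i}.
$$

For $z\in\mathbb C^+$, the solution $m=m(z)\in\mathbb C^+$ of $f(m)=z$ is the Stieltjes transform of the deformed Marčenko–Pastur law $\varrho$. Its right edge is $\lambda_+=f(-\mathbf c)$, where $\mathbf c\in(0,\sigma_1^{-1})$ solves $f'(-\mathbf c)=0$.

The following two conditions come from [18] and are assumed throughout.

**Condition 2.1.** $\phi\to\phi_0\in(0,\infty)$. We fix $C_0$ with $N\le C_0M$.

**Condition 2.2.** $0<\liminf\sigma_M\le\limsup\sigma_1<\infty$ and $\limsup\sigma_1\mathbf c<1$.

The vector of radii is always independent of the i.i.d. directions, and its law may depend on $N$. We use two further conditions where indicated.

**Condition 2.3.** The radii are independent, $\mathbb E\xi_i^2=\phi$, and (1.1) holds.

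**Condition 2.4.** $\sum_i|\xi_i^2-\phi|^3\to0$ in probability. The radii may be dependent or deterministic.

**Remark 2.5.** In [18] the tail condition is written as $\lim_s\limsup_N$, but it is applied with $s$ growing with $N$. Some uniformity is needed. Let $\xi_i^2$ equal a large constant $b$ with probability $N^{-2/3}$, and otherwise equal the constant that makes its mean $\phi$. The iterated limit vanishes, although $\|\mathcal W\|\ge b\sigma_M$ with probability tending to one. We show in Section 8 that Condition 2.3 implies Condition 2.4.

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ be the eigenvalues of $\mathcal W$ and $\tilde{\mathcal W}$. For $k\le M\wedge N$, the matrix $\Pi_k(\mathcal W)=\mathcal W\,\mathbf 1_{[\lambda_k,\infty)}(\mathcal W)$ records the first $k$ eigenvalues and their eigenspaces. Set

$$
D_k=d_{\rm TV}\big(\Pi_k(\mathcal W),\Pi_k(\tilde{\mathcal W})\big),\qquad D_k^{\rm ev}=d_{\rm TV}\big((\lambda_j)_{j\le k},(\tilde\lambda_j)_{j\le k}\big).
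$$

Both are nondecreasing in $k$, and $D_k^{\rm ev}\le D_k$. We also put

$$
S=\sum_i\xi_i^2\mathbf u_i\mathbf u_i^*,\qquad T=\sum_i\xi_i^2,\qquad \hat\tau=\phi\sum_i\Big(\frac{N\xi_i^2}{T}-1\Big)^2 .
$$

Thus $\mathcal W=\Sigma^{1/2}S\Sigma^{1/2}$. If $\bar\zeta$ is the average of the $\zeta_i$, then

$$
T=M+\sqrt M\,\bar\zeta,\qquad \hat\tau=\frac{M^2}{T^2}\cdot\frac1N\sum_i(\zeta_i-\bar\zeta)^2. \tag{2.1}
$$

**Definition 2.6 (Tilted ensembles).** Fix $r\in C_c^\infty(\mathbb R)$ with $r(x)=x^2$ for $|x|\le L$. The large constant $L$ depends only on $C_0$ and is chosen in Section 5. On the sphere $\mathbb S_n=\{Y\in\mathbb R^{M\times n}:\|Y\|_F^2=n\}$, define

$$
H=\sqrt{M/n}\,(Y^*Y-I),\qquad R(Y)=\operatorname{Tr}r(H).
$$

Let $\mathbb Q_{n,\theta}$ be the probability measure on $\mathbb S_n$ with density proportional to $e^{\theta R}$. Let $\mu_{n,T,\theta}$ be the law of $(T/n)YY^*$ under $\mathbb Q_{n,\theta}$.

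Apart from the truncation, $R$ is an affine function of John's sphericity statistic [11]. The Gaussian data matrix can be written as

$$
\tilde X=(\tilde T/N)^{1/2}\Sigma^{1/2}Y,\qquad Y\sim\mathbb Q_{N,0},\quad N\tilde T\sim\chi^2_{MN}, \tag{2.2}
$$

with $Y$ and $\tilde T$ independent.

## 3. Main results

### 3.1. The law of the whole matrix

**Theorem 3.1.** *Under Conditions 2.1 and 2.4,*

$$
d_{\rm TV}\big(\operatorname{Law}(S\mid\xi_1,\dots,\xi_N),\ \mu_{N,T,(\hat\tau-2)/4}\big)\to0\quad\text{in probability.}
$$

Here $\hat\tau$ may diverge at any rate $o(N^{1/3})$.

### 3.2. Universality of a growing number of components

**Theorem 3.2.** *Assume Conditions 2.1, 2.2 and 2.4, and let $N^\varepsilon\le k\le M\wedge N$ for a fixed $\varepsilon>0$. If $k(1+\hat\tau+|T-M|)^3/N\to0$ in probability, then $D_k\to0$.*

### 3.3. The sharp threshold

**Theorem 3.3.** *Assume Conditions 2.1 and 2.2. Let the radii be i.i.d. with $\mathbb E\zeta_1=0$ and $\mathbb E|\zeta_1|^3=o(\sqrt N)$, and put $\tau_N=\mathbb E\zeta_1^2$. Let $N^\varepsilon\le k\le M\wedge N$ for a fixed $\varepsilon>0$.*

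*(a) If $k(1+\tau_N)^3/N\to0$, then $D_k\to0$.*

*(b) If $k(1+\tau_N)^3/N\to\infty$, then $D_k^{\rm ev}\to1$.*

*(c) If $\liminf|\tau_N-2|>0$, then each of $D_k\to0$ and $D_k^{\rm ev}\to0$ is equivalent to $k(1+\tau_N)^3/N\to0$.*

The value $2$ must be excluded in (c), since Gaussian data have $\tau_N=2$. Smaller $k$ are covered by monotonicity if $\tau_N\le N^{1/3-\varepsilon}$. We do not determine the threshold when $\tau_N=N^{1/3-o(1)}$.

**Corollary 3.4.** *Assume Conditions 2.1 and 2.2, and let the observations be multivariate $t$ with covariance $\Sigma$ and $\nu$ degrees of freedom. Suppose that $\nu/N^{2/3}\to\infty$, $\nu=O(N)$ and $N^\varepsilon\le k\le M\wedge N$. Then $D_k\to0$ if and only if $k=o(\nu^3/N^2)$.*

### 3.4. The exact range under the tail condition

**Theorem 3.5.** *Assume Conditions 2.1 and 2.2, and let $1\le k\le M\wedge N$.*

*(a) If $k=O(N/\log^3N)$, then $D_k\to0$ for all radii satisfying Condition 2.3.*

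*(b) If $k\log^3N/N\to\infty$, there are i.i.d. radii satisfying Condition 2.3 for which $D_k^{\rm ev}\to1$.*

### 3.5. Sketch of the proof

For Theorem 3.1 we add the observations one at a time. Each addition sends a tilted ensemble close to another tilted ensemble, with an error that is cubic in the deviation of the new radius. Induction on the matrix size was used for a different total variation problem by Bubeck and Ganguly [5]. Our one-step estimate rests on a rank-one spherical integral, which we treat by the classical saddle point method; see [1, 9].

For Theorem 3.2 we represent a change of $T$ or $\theta$ by a vector field on the sphere. This follows the transport approach to $\beta$-ensembles [3, 16]. We then cut the field off near the spectral edge without changing its action on the first $k$ components. The divergence of the resulting field is smaller by a factor $(k/N)^{1/3}$, which gives the threshold.

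For the lower bound we use a smooth statistic of the first $k$ eigenvalues. Its fluctuations are bounded, while the tilt moves it by an amount of order $(\tau_N-2)(k/N)^{1/3}$. The fluctuation bound must be free of logarithmic losses. We obtain it from a loop equation, in the spirit of [4].

## 4. Preliminary results

The first lemma is quoted from Knowles and Yin [12, Section 3.3 and Appendix A]. It concerns only Gaussian data. Write $\mathcal G=(\tilde{\mathcal W}-z)^{-1}$ and $\eta=\operatorname{Im}z$, and let $\gamma_j$ satisfy $N\varrho([\gamma_j,\infty))=j-1/2$.

**Lemma 4.1.** *There is $c_0>0$ such that $\varrho$ has density $\asymp\sqrt{\lambda_+-x}$ on $[\lambda_+-c_0,\lambda_+]$. For $|z-\lambda_+|\le c_0$ and $\eta\ge0$,*

$$
|m+\mathbf c|\asymp|f'(m)|\asymp|z-\lambda_+|^{1/2},\qquad |m|\asymp|1+m\sigma_i|\asymp1 .
$$

*Fix $\delta>0$. With high probability, uniformly in such $z$ with $\eta\ge N^{-1+\delta}$, in deterministic unit vectors $\mathbf v,\mathbf w$, and in $j\le c_0N$,*

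$$
\big|\mathbf v^*\big(\mathcal G+z^{-1}(I+m\Sigma)^{-1}\big)\mathbf w\big|\le N^\delta\Big(\sqrt{\frac{\operatorname{Im}m}{N\eta}}+\frac1{N\eta}\Big),\qquad |\tilde\lambda_j-\gamma_j|\le N^{\delta-2/3}j^{-1/3}.
$$

We use two consequences, both valid with high probability. For deterministic $A$ of bounded norm and $\eta\ge N^{-2/3+\delta}$,

$$
\big|N^{-1}\operatorname{Tr}A\big(\mathcal G+z^{-1}(I+m\Sigma)^{-1}\big)\big|\le N^{-\delta/2}|z-\lambda_+|^{1/2}. \tag{4.1}
$$

Also,

$$
\lambda_+-\tilde\lambda_j\asymp(j/N)^{2/3}\qquad(N^\delta\le j\le M\wedge N). \tag{4.2}
$$

The remaining lemmas are proved in the Appendix. Write $\mathbb E_\theta$ for expectation under $\mathbb Q_{n,\theta}$ and $\nabla$ for the gradient on $\mathbb S_n$. For a tangent field $b$, let $\operatorname{div}_\theta b=\operatorname{div}b+\theta\langle\nabla R,b\rangle$, so that $\mathbb E_\theta[F\operatorname{div}_\theta b]=-\mathbb E_\theta\langle\nabla F,b\rangle$.

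**Lemma 4.2.** *There are constants $n_1$ and $K$, with $K$ depending only on $C_0$, such that the following hold if $L\ge K$, $n_1\le n\le C_0M$ and $|\theta|,|\theta'|\le n^{1/3}$.*

*(a) If $F$ is $\ell$-Lipschitz, then $\mathbb E_\theta e^{t(F-\mathbb E_\theta F)}\le e^{t^2\ell^2/M}$ for all real $t$.*

*(b) For Lipschitz tangent fields, $\mathbb E_\theta(\operatorname{div}_\theta b)^2\le\mathbb E_\theta\big[2M\|b\|_F^2+\|Db\|_{HS}^2\big]$.*

*(c) $d_{\rm TV}(\mathbb Q_{n,\theta},\mathbb Q_{n,\theta'})\le C|\theta-\theta'|$.*

*(d) The set $\Omega_n=\{\|H\|\le K,\ |\operatorname{Tr}H^2-n|\le\sqrt n\}$ has $\mathbb Q_{n,\theta}$-probability at least $1-Ce^{-cn}$.*

For $n=N$, put $\Lambda=4(MN+2)/N$ and $\mathsf t_j=N^{-1}\operatorname{Tr}(Y^*Y)^j$. On $\{\|H\|<L\}$ we have

$$
R=M(\mathsf t_2-1),\qquad \nabla R=4\phi\,Y(Y^*Y-\mathsf t_2I). \tag{4.3}
$$

Let $\Phi_t$ be the flow of $\Lambda^{-1}\nabla R$ on $\mathbb S_N$, and define

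$$
\mathcal E_\theta=R-\mathbb E_\theta R+\Lambda^{-1}\operatorname{div}_\theta\nabla R .
$$

**Lemma 4.3.** *Let $|\theta|\le N^{1/3}$ and let $N$ be large. Then $\mathbb E_\theta|\mathcal E_\theta|\le2N^{-1/2}$. For measurable $0\le F\le1$,*

$$
|\mathbb E_\theta F-\mathbb E_0[F\circ\Phi_\theta]|\le2N^{-1/6}\,\mathbb E_0[F\circ\Phi_\theta]+e^{-cN^{1/3}}. \tag{4.4}
$$

*For $Y\in\Omega_N$ we have, in operator norm,*

$$
\Phi_\theta(Y)=Y+\frac\theta N\,Y(Y^*Y-\mathsf t_2I)+O\Big(\frac{1+\theta^2}{N^2}\Big). \tag{4.5}
$$

Next let $v$ be uniform on the unit sphere of $\mathbb R^n$. For $h\in\mathbb R^n$, let $J_{a,\beta}(h)$ be the density at $a$ of $\sum_jh_jv_j^2$ under the unnormalized weight $\exp(-\frac{n\beta}2\sum_jh_j^2v_j^2)$. Put $s^2=|h|^2/n$.

**Lemma 4.4.** *Fix $K'$, and suppose that $\epsilon^2=a^2+|\beta|+1/n$ is sufficiently small. Consider $h$ with $\sum_j h_j=0$, $\max_j|h_j|\le K'$ and $s^2\ge1/4$. Then $J_{a,\beta}(h)$ is positive and smooth, and*

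$$
\log J_{a,\beta}(h)=-\frac{na^2}{4s^2}-\frac12\log s^2-\frac{n\beta}2s^2+g_1(h),
$$

*where the gradient of $g_1$ along $\{\sum_j h_j=0\}$ has norm at most $C\sqrt n\,\epsilon^3$.*

**Lemma 4.5.** *Fix $\delta>0$ and let $N^{-2/3+2\delta}\le\kappa\le c_0/4$. Let $g$ be smooth and supported in $[\lambda_+-2\kappa,\lambda_++2\kappa]$, with $|g^{(j)}|\le C_j\kappa^{-j}$ for all $j\ge0$. Then*

$$
\mathbb E\Big|\operatorname{Tr}g(\tilde{\mathcal W})-N\int g\,{\rm d}\varrho\Big|^2\le C, \tag{4.6}
$$

$$
\operatorname{Tr}\Sigma^{-1}g(\tilde{\mathcal W})=\int\frac{g(x)}x\sum_i\frac1{|1+m(x)\sigma_i|^2}\,\varrho({\rm d}x)+o_{\mathbb P}(N\kappa^{3/2}). \tag{4.7}
$$

## 5. Proof of Theorem 3.1

We first describe the effect of one additional observation.

**Proposition 5.1.** *Let $n_1<n\le C_0M$, let $T^-,d>0$, and put $T=T^-+d$. Define*

$$
a=\sqrt{\frac Mn}\Big(\frac{nd}T-1\Big),\qquad n\theta'=(n-1)\theta+\frac{na^2-2}4,\qquad \epsilon^2=a^2+\frac{1+|\theta|}n .
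$$

*Assume $|\theta|\le(n-1)^{1/3}$ and $|\theta'|\le n^{1/3}$. If $S^-\sim\mu_{n-1,T^-,\theta}$ and $\mathbf u$ is an independent uniform direction, then the law $\mu^+$ of $S^-+d\,\mathbf u\mathbf u^*$ satisfies*

$$
d_{\rm TV}(\mu^+,\mu_{n,T,\theta'})\le C\epsilon^3 .
$$

*Proof.* We may assume that $\epsilon$ is small, and hence that $n$ is large. Put $\rho=nd/T=1+O(\epsilon)$ and

$$
Y=\Big(\sqrt{\tfrac{n-\rho}{n-1}}\;Y^-,\ \sqrt\rho\,\mathbf u\Big)\in\mathbb S_n,\qquad Y^-\sim\mathbb Q_{n-1,\theta}. \tag{5.1}
$$

Then $(T/n)YY^*$ has law $\mu^+$, and $H_{nn}=a$. Let $H^-=H(Y^-)$, and let $H^{(n)}$ be $H$ without its last row and column. Direct calculation gives

$$
H^-=\sqrt\gamma\Big(H^{(n)}+\frac a{n-1}I\Big),\qquad \gamma=\frac{n(n-1)}{(n-\rho)^2}=1+\frac1n+O\Big(\frac\epsilon n\Big).
$$

Since $\operatorname{Tr}H=0$, it follows that

$$
\operatorname{Tr}(H^-)^2=\gamma\Big(\operatorname{Tr}H^2-2(H^2)_{nn}+\frac{n-2}{n-1}a^2\Big). \tag{5.2}
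$$

With probability at least $1-Ce^{-cn}$, we have $Y^-\in\Omega_{n-1}$, and the projection of $\mathbf u$ on the column space of $Y^-$ has norm at most $2\sqrt{n/M}$. The last column of $H$ then has norm bounded in terms of $K$ and $C_0$. Hence, for some $K'>K$ depending only on $C_0$, the set

$$
\Omega'=\{\|H\|<K',\ |\operatorname{Tr}H^2-n|<2\sqrt n\}
$$

has probability at least $1-Ce^{-cn}$ under both $\mu^+$ and $\mu_{n,T,\theta'}$. Note that $\Omega'$ is determined by $YY^*$. We now fix $L=2K'+2$, so that $R(Y^-)=\operatorname{Tr}(H^-)^2$ on $\Omega'$.

Under $\mathbb Q_{n,0}$, the variables $\rho,Y^-,\mathbf u$ in (5.1) are independent, and the last two are uniform. The law in (5.1) is therefore obtained from $\mathbb Q_{n,0}$ by conditioning on $H_{nn}=a$ and reweighting by $e^{\theta R(Y^-)}$.

Let $h$ be the ordered spectrum of $H$. By right orthogonal invariance, under $\mathbb Q_{n,0}$ and given $YY^*$, the pair $(H_{nn},(H^2)_{nn})$ is distributed as $(\sum h_jv_j^2,\sum h_j^2v_j^2)$. Bayes' formula and (5.2) give, on $\Omega'$,

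$$
\frac{{\rm d}\mu^+}{{\rm d}\mu_{n,T,\theta'}}=\text{const}\cdot e^{(\gamma\theta-\theta')|h|^2}J_{a,\beta}(h),\qquad\beta=\frac{4\gamma\theta}n .
$$

This holds first for almost every small $a$. It extends to every small $a$ by continuity, after integration against continuous functions compactly supported in $\Omega'$.

By Lemma 4.4, the logarithm of this density is a constant plus $g=g_0(s^2)+g_1(h)$, where

$$
g_0(x)=\big((n-2)\gamma\theta-n\theta'\big)x-\frac{na^2}{4x}-\frac12\log x .
$$

We have $(n-2)\gamma=n-1+O(\epsilon)$. For $|x-1|\le2n^{-1/2}$, the definition of $\theta'$ therefore gives

$$
g_0'(x)=O(|\theta|\epsilon)+\frac{na^2}4(x^{-2}-1)-\frac12(x^{-1}-1)=O(n\epsilon^3).
$$

Two ordered vectors with zero sum have nonnegative inner product. Thus the segment between two spectra from $\Omega'$ stays in $\{s^2\ge1/4\}$, where Lemma 4.4 applies. Moreover, $s^2$ is $Cn^{-1/2}$-Lipschitz in $h$. Hence $g$ is $C\sqrt n\,\epsilon^3$-Lipschitz in $h$ on $\Omega'$. By the Hoffman–Wielandt inequality, it is $C\sqrt M\epsilon^3$-Lipschitz in $Y$ there.

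Extend $g$ to $\mathbb S_n$ with the same Lipschitz constant, and let $\bar g$ be the extension minus its $\mathbb Q_{n,\theta'}$-mean. Lemma 4.2(a) gives $\mathbb E_{\theta'}|e^{\bar g}-1|\le C\epsilon^3$. On $\Omega'$ the density equals $Ae^{\bar g}$ for a constant $A$. Integrating over $\Omega'$ and using $e^{-cn}\le C\epsilon^3$, we find $A=1+O(\epsilon^3)$. The proposition follows. ∎

The errors in the first few steps are not small. The next lemma allows us to skip those steps.

**Lemma 5.2.** *Fix $n_0\ge2$ and $\delta\in(0,1)$. There are $c_1,C_1>0$ such that the following holds for large $M$. Let $d_1,\dots,d_{n_0}>0$ have sum $T$, with $\sqrt M|n_0d_i/T-1|\le c_1$ for all $i$. Then the law of $(\mathbf u_1,\dots,\mathbf u_{n_0})$ can be reweighted by a density bounded by $C_1$ so that $\sum_id_i\mathbf u_i\mathbf u_i^*$ is within $\delta$ of $\mu_{n_0,T,0}$ in total variation.*

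*Proof.* Under $\mathbb Q_{n_0,0}$, the matrix $H$ converges in law to a traceless GOE matrix as $M\to\infty$. So there is a compact set $\mathcal K$ of spectra, of probability at least $1-\delta$ for large $M$, on which no nonempty proper subset of the eigenvalues sums to zero.

For $h\in\mathcal K$, consider the map that sends an orthogonal matrix $O$ to the diagonal of $A=O\operatorname{diag}(h)O^*$. Its values lie in the hyperplane of vectors with zero sum, and it attains $0$ by the Schur–Horn theorem. The range of its differential is spanned by the vectors $A_{ij}(e_i-e_j)$.

At a zero of this map, the graph $\{ij:A_{ij}\ne0\}$ is connected. Otherwise $A$ would split into blocks of trace zero, contrary to $h\in\mathcal K$. So the map is a submersion there. By the implicit function theorem and compactness, the law of the diagonal for Haar $O$ dominates a fixed positive multiple of Lebesgue measure on a fixed ball about $0$, uniformly in $h\in\mathcal K$.

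The unconditional density of the diagonal of $H$ is proportional to $\prod_i(1+\sqrt{n_0/M}\,a_i)^{M/2-1}$. It is largest at $0$ and comparable to its maximum on the unit ball. It is therefore bounded uniformly in large $M$.

By Bayes' formula, the law of $(T/n_0)YY^*$ given a small diagonal dominates $C_1^{-1}\mu_{n_0,T,0}(\,\cdot\mid h\in\mathcal K)$. Weak continuity extends this from almost every small diagonal to every small diagonal. This conditional law is that of $\sum_id_i\mathbf u_i\mathbf u_i^*$, so the Radon–Nikodym derivative is the required weight. ∎

*Proof of Theorem 3.1.* It suffices to treat deterministic radii. Put $\alpha_i=\sqrt\phi\,(N\xi_i^2/T-1)$. Then $\sum\alpha_i=0$ and $\sum\alpha_i^2=\hat\tau$. By Condition 2.4 we may assume that $\mathfrak L=\sum|\alpha_i|^3\to0$.

We first choose the order of the observations. Let $\ell=(2\mathfrak L/N)^{1/3}$, so that at least half of the $\alpha_i$ lie in $[-\ell,\ell]$. Bisect this interval repeatedly, always keeping a closed half with the most points, and let $x_0$ be the limit point. Label the observations so that $|\alpha_n-x_0|$ is nondecreasing. The $j$th interval has length $2^{1-j}\ell$ and contains at least $2^{-j-1}N$ points. Hence

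$$
|\alpha_n-x_0|\le8\ell n/N\qquad(n\le N/2). \tag{5.3}
$$

Fix $n_0\ge n_1$, $\delta\in(0,1)$ and an integer $p$. Split the first $pn_0$ indices into $p$ blocks of size $n_0$. By (5.3), Lemma 5.2 applies to every block for large $N$. It gives independent weights $w_1,\dots,w_p$ of mean one, and

$$
\mathbb E\Big|p^{-1}\sum_jw_j-1\Big|\le\sqrt{C_1/p}. \tag{5.4}
$$

It remains to study $S$ under a single weight $w_j$. Move block $j$ to the front, put $\theta_{n_0}=0$, and add the other observations in order. Their directions are still independent and uniform.

Let $\bar\alpha_n$ be the average of the first $n$ values in the new order. The parameters of Proposition 5.1 at step $n>n_0$ are

$$
a_n=\sqrt{\frac Nn}\,\frac{\alpha_n-\bar\alpha_n}{1+\phi^{-1/2}\bar\alpha_n},\qquad \theta_n=\frac1{4n}\sum_{n_0<i\le n}(ia_i^2-2).
$$

Let $\rho_n=\max_{i\le n}|\alpha_i-x_0|$. By (5.3), $\rho_n\le8\ell(n\vee pn_0)/N$ for $n\le N/2$. Also $\sum_n\rho_n^3\le C\mathfrak L$ for large $N$. Since $\rho_n$ is nondecreasing,

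$$
|\bar\alpha_n|\le\ell+\frac1N\sum_i\rho_i\le C\ell,\qquad \sum_n|a_n|^3\le C\sum_n(N/n)^{3/2}\rho_n^3\le C\mathfrak L .
$$

By Hölder's inequality, $|\theta_n|\le\frac12+\frac14\sum_{n_0<i\le n}a_i^2\le n^{1/3}$. So Proposition 5.1 applies at every step. Hardy's inequality with exponent $3/2$ bounds the sum of the errors by

$$
C\sum_{n>n_0}\Big[|a_n|^3+n^{-3/2}+\Big(\frac1n\sum_{n_0<i\le n}a_i^2\Big)^{3/2}\Big]\le C\mathfrak L+Cn_0^{-1/2}.
$$

To identify $\theta_N$, use the identity $\hat\tau=\sum_{n\ge2}\frac n{n-1}(\alpha_n-\bar\alpha_n)^2$. The terms with $n\le n_0$ are $o(1)$. Replacing $n/(n-1)$ by $1$ in the others costs $O(N^{-1}\sum a_n^2)=o(1)$. The denominators in $a_n$ contribute $O(\ell\hat\tau)=O(\mathfrak L)$, because $\hat\tau\le N^{1/3}\mathfrak L^{2/3}$. Thus $\theta_N=(\hat\tau-2)/4+o(1)$.

By Lemma 4.2(c) and (5.4), the upper limit of the distance in the theorem is at most $\sqrt{C_1/p}+\delta+Cn_0^{-1/2}$. Let $p\to\infty$, then $\delta\to0$, and finally $n_0\to\infty$. ∎

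## 6. Proof of Theorem 3.2

The hypothesis implies $k=o(N)$. Put $e_+=\sqrt{\lambda_+}$ and $\kappa=C_2(k/N)^{2/3}$. By (4.2), we can choose $C_2\ge1$ so that $\tilde\lambda_k>(e_+-\kappa)^2$ with high probability.

Let $\psi$ be smooth, zero on $(-\infty,(e_+-\kappa)^2]$, and strictly increasing afterwards. Write $Z=Z_T(Y)=(T/N)^{1/2}\Sigma^{1/2}Y$. Let $\mathcal L_{T,\theta}$ be the law of $\psi(ZZ^*)$ under $\mathbb Q_{N,\theta}$.

**Proposition 6.1.** *For $|T-M|,|\theta|\le N^{1/3}$ and large $N$,*

$$
d_{\rm TV}(\mathcal L_{T,\theta},\mathcal L_{M,0})\le C\sqrt\kappa\,(|T-M|+|\theta|)+N^{-1}.
$$

*Proof.* It suffices to compare expectations of $F=F_0(\psi(ZZ^*))$ for smooth $0\le F_0\le1$. No estimate below involves the derivatives of $F_0$.

*Step 1: a cutoff.* Put $q(x)=\kappa+\max(e_+-x,0)$ and $\Gamma(Z)=\sum_jq(s_j)^{-2}$, where the $s_j$ are the singular values of $Z$. Since $N\kappa^{3/2}\ge N^\varepsilon$, (4.2) gives, with high probability,

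$$
\Gamma(\tilde X)\le N^\varepsilon\kappa^{-2}+\sum_j\big(\kappa+c(j/N)^{2/3}\big)^{-2}\le CN\kappa^{-1/2}.
$$

A perturbation of operator norm at most $\kappa$ changes $\Gamma$ by a factor of at most $4$. In the representation (2.2), (4.5) gives $\|Z_M(\Phi_\theta Y)-\tilde X\|\le CN^{-2/3}\le\kappa$ with high probability. By (4.4), it follows that $\Gamma(Z_M)\le C_3N\kappa^{-1/2}$ with high $\mathbb Q_{N,\theta}$-probability, uniformly in $\theta$.

Take a smooth $0\le\omega_0\le1$ equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$, and set

$$
\omega(Y)=\omega_0(\|H\|/K)\;\omega_0\big(\sqrt\kappa\,\Gamma(Z_M)/(C_3N)\big).
$$

This function is $N^C$-Lipschitz, does not depend on $T$ or $\theta$, and equals $1$ with high probability. On its support, for all $|T-M|\le N^{1/3}$, formula (4.3) holds and

$$
\|Y\|\le C,\qquad\Gamma(Z)\le CN\kappa^{-1/2},\qquad n_\kappa:=\#\{j:s_j\ge e_+-2\kappa\}\le9\kappa^2\Gamma(Z)\le CN\kappa^{3/2}.
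$$

Steps 2 and 3 take place on this support.

*Step 2: smooth spectral projections.* Let $0\le\chi\le1$ be smooth and even, with $|\chi'|\le2/\kappa$. Choose it equal to $0$ for $|x|\le e_+-2\kappa$ and to $1$ for $|x|\ge e_+-\kappa$. Define

$$
P=\begin{pmatrix}P_1&0\\0&P_2\end{pmatrix}=\chi(\mathcal Z),\qquad\mathcal Z=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}.
$$

Let $x_i$ be the eigenvalues of $\mathcal Z$. In an eigenbasis, the differential of $\chi$ at $\mathcal Z$ multiplies the $(i,j)$ entry by $\chi[x_i,x_j]$. This factor vanishes unless $|x_i|$ or $|x_j|$ is at least $e_+-2\kappa$. If $|x_i|\ge e_+-2\kappa$, its modulus is at most $C/q(|x_j|)$. Therefore

$$
\|P\|_F^2\le CN\kappa^{3/2},\qquad\|DP\|_{HS}^2\le Cn_\kappa(\Gamma+N)\le CN^2\kappa. \tag{6.1}
$$

*Step 3: localized fields.* Let $B$ be either $Y$ or the expression for $\nabla R$ in (4.3). In both cases $\|B\|\le C$ and $\|DB[E]\|_F\le C\|E\|_F$. Define

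$$
b_0=B-\Sigma^{-1/2}(I-P_1)\Sigma^{1/2}B(I-P_2),\qquad w=Y(I-P_2),
$$

$$
b=b_0-\rho w,\qquad\rho=\frac{\langle b_0,Y\rangle}{\langle w,Y\rangle}.
$$

Here $\langle w,Y\rangle\ge N-Cn_\kappa\ge N/2$, and $b$ is tangent to $\mathbb S_N$. We claim that

$$
DF[b]=DF[B]. \tag{6.2}
$$

Let $E_1,E_2$ be the spectral projections of $ZZ^*,Z^*Z$ on $[(e_+-\kappa)^2,\infty)$. They satisfy $E_1Z=ZE_2$ and $P_iE_i=E_i$. Hence the variation $\dot Z$ in the direction $B-b$ satisfies $E_1\dot Z=0$ and $\dot ZE_2=0$. The corresponding variation of $ZZ^*$ is then annihilated by $E_1$ on either side. The divided difference formula shows that $\psi(ZZ^*)$ has derivative zero in this direction, which proves (6.2).

With $\hat P_1=\Sigma^{-1/2}P_1\Sigma^{1/2}$, we have $b_0=\hat P_1B+BP_2-\hat P_1BP_2$. Multiplication by $\hat P_1$ or $P_2$, as an operator on $\mathbb R^{M\times N}$, has Hilbert–Schmidt norm at most $C\sqrt N\|P\|_F$. By (6.1),

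$$
\|b_0\|_F\le C\sqrt{N\kappa},\qquad\|Db_0\|_{HS}\le C\|DP\|_{HS}+C\sqrt N\|P\|_F\le CN\sqrt\kappa .
$$

Also $\|w\|_F\le\sqrt N$ and $\|Dw\|_{HS}\le CN$. The quotient rule gives $|\rho|\le C\sqrt\kappa$ and $\|D\rho\|_{HS}\le C\sqrt{N\kappa}$. So $b$ satisfies the same two bounds as $b_0$.

The gradient of $\omega$ is polynomially bounded and vanishes with high probability. Lemma 4.2(b) therefore yields

$$
\mathbb E_\theta|\operatorname{div}_\theta(\omega b)|\le CN\sqrt\kappa. \tag{6.3}
$$

*Step 4: interpolation.* Take $B=\nabla R$. By the definition of $\mathcal E_\theta$,

$$
\partial_\theta\mathbb E_\theta F=\mathbb E_\theta[F\mathcal E_\theta]-\Lambda^{-1}\mathbb E_\theta[F\operatorname{div}_\theta\nabla R].
$$

Replacing $\nabla R$ by $\omega\nabla R$ costs $O(N^{-D})$ for every $D$. By (6.2) and integration by parts, we may then replace $\omega\nabla R$ by $\omega b$. Lemma 4.3 and (6.3) give $|\partial_\theta\mathbb E_\theta F|\le C\sqrt\kappa$.

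Now take $B=Y$. Since $\partial_TF=DF[Y]/(2T)$, we obtain in the same way

$$
|\partial_T\mathbb E_0[\omega F]|=(2T)^{-1}|\mathbb E_0[F\operatorname{div}_0(\omega b)]|\le C\sqrt\kappa .
$$

Integrate from $(T,\theta)$ to $(T,0)$ and then to $(M,0)$. ∎

*Proof of Theorem 3.2.* Put $\theta=(\hat\tau-2)/4$. By assumption, $\sqrt\kappa(|T-M|+|\theta|)\to0$ in probability. In particular, $|T-M|$ and $|\theta|$ are at most $N^{1/3}$ with probability tending to one. Theorem 3.1 and Proposition 6.1 show that the law of $\psi(\mathcal W)$ is within $o(1)$ of $\mathcal L_{M,0}$. The same holds for $\psi(\tilde{\mathcal W})$, by (2.2) and $\tilde T-M=O_{\mathbb P}(1)$.

On the event $\operatorname{rank}\psi(\mathcal W)\ge k$, the matrix $\Pi_k(\mathcal W)$ is a fixed measurable function of $\psi(\mathcal W)$. This event has probability tending to one for $\tilde{\mathcal W}$, and hence also for $\mathcal W$. Thus $D_k\to0$. ∎

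## 7. Proof of Theorem 3.3 and Corollary 3.4

### 7.1. Proof of Theorem 3.3

The moment assumption implies Condition 2.4 and $\tau_N=o(N^{1/3})$. The von Bahr–Esseen inequality gives

$$
\mathbb E\Big|N^{-1}\sum_i\zeta_i^2-\tau_N\Big|^{3/2}\le CN^{-1/2}\,\mathbb E|\zeta_1|^3\to0 .
$$

Together with (2.1), this shows that

$$
\mathbb ET=M,\qquad\operatorname{Var}T=\phi\tau_N,\qquad\hat\tau=\tau_N+o_{\mathbb P}(1). \tag{7.1}
$$

Part (a) now follows from Theorem 3.2.

For the lower bounds, put $\Delta=1+\tau_N$ and $\theta=(\hat\tau-2)/4$. Take $(Y,\tilde T)$ as in (2.2), independent of the radii, and define

$$
\mathcal W^\sharp=(T/N)\,\Sigma^{1/2}\Phi_\theta(Y)\Phi_\theta(Y)^*\Sigma^{1/2}.
$$

By Theorem 3.1 and (4.4), $d_{\rm TV}(\mathcal W,\mathcal W^\sharp)\to0$. On $\Omega_N$ we have $\mathsf t_2=1+\phi^{-1}+o(1)$. So (4.5) and (7.1) give, in operator norm,

$$
U:=\mathcal W^\sharp-\tilde{\mathcal W}=\frac{T-\tilde T}M\,\tilde{\mathcal W}+\frac{\tau_N-2}{2M}\Big(\tilde{\mathcal W}\Sigma^{-1}\tilde{\mathcal W}-(1+\phi)\tilde{\mathcal W}\Big)+o_{\mathbb P}\Big(\frac\Delta N\Big). \tag{7.2}
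$$

In this section let $\kappa=c_2(k/N)^{2/3}$, where $c_2$ is a small constant. By (4.2), $\tilde\lambda_k<\lambda_+-2\kappa$ with high probability. Moreover, $\|U\|=O_{\mathbb P}(\Delta/N)=o_{\mathbb P}(\kappa)$.

Fix a smooth function $g_*$ supported in $(-1,2)$, nondecreasing on $[-1,0]$ and equal to $1$ on $[-1/2,1]$. Put $g(x)=g_*((x-\lambda_+)/\kappa)$. With probability tending to one, every matrix on the segment from $\tilde{\mathcal W}$ to $\mathcal W^\sharp$ has fewer than $k$ eigenvalues above $\lambda_+-\kappa$. At both endpoints, $\operatorname{Tr}g$ is then a function of the first $k$ eigenvalues.

Along this segment, the second derivative of $\operatorname{Tr}g$ is $\sum_{i,j}g'[x_i,x_j]U_{ij}^2$, written in an eigenbasis with eigenvalues $x_i$. Its modulus is at most $Ck\kappa^{-2}\|U\|^2$. Since $k\asymp N\kappa^{3/2}$,

$$
\operatorname{Tr}g(\mathcal W^\sharp)=\operatorname{Tr}g(\tilde{\mathcal W})+\operatorname{Tr}g'(\tilde{\mathcal W})U+o_{\mathbb P}(\Delta\sqrt\kappa).
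$$

The trace norm of $g'(\tilde{\mathcal W})$ is $O_{\mathbb P}(N\sqrt\kappa)$, so the remainder in (7.2) also contributes $o_{\mathbb P}(\Delta\sqrt\kappa)$. Apply (4.6) to $\kappa xg'(x)$ and (4.7) to $\kappa x^2g'(x)$. We obtain

$$
\operatorname{Tr}g(\mathcal W^\sharp)=\operatorname{Tr}g(\tilde{\mathcal W})+p_N(T-\tilde T)+q_N(\tau_N-2)+o_{\mathbb P}(\Delta\sqrt\kappa), \tag{7.3}
$$

where

$$
p_N=\frac1\phi\int xg'(x)\,\varrho({\rm d}x),\qquad q_N=\frac1{2\phi}\int xg'(x)\,\mathsf v(x)\,\varrho({\rm d}x),
$$

$$
\mathsf v(x)=\frac1N\sum_i|1+m(x)\sigma_i|^{-2}-1-\phi .
$$

The key point is that $\mathsf v$ is positive at the edge for every admissible $\Sigma$. Put $y_i=\mathbf c\sigma_i/(1-\mathbf c\sigma_i)\ge c$. The equation $f'(-\mathbf c)=0$ reads $N^{-1}\sum y_i^2=1$. Hence

$$
\mathsf v(\lambda_+)=\frac1N\sum_i(1+y_i)^2-1-\phi=\frac2N\sum_iy_i\ge c .
$$

By Lemma 4.1, $\mathsf v=\mathsf v(\lambda_+)+O(\sqrt\kappa)$ on the support of $g$. Also $g'\ge0$ on the support of $\varrho$, and $\int g'\,{\rm d}\varrho\asymp\sqrt\kappa$. For small $c_2$ we conclude that $p_N$ and $q_N$ are positive and of order $\sqrt\kappa$.

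Let $V_N=\operatorname{Tr}g(\tilde{\mathcal W})-\mathbb E\operatorname{Tr}g(\tilde{\mathcal W})$. By (4.6), $\mathbb EV_N^2\le C$. Note that $(\Delta\sqrt\kappa)^3\asymp k(1+\tau_N)^3/N$.

Suppose that $\Delta\sqrt\kappa\to\infty$. Then $\tau_N\to\infty$ and $T-\tilde T=o_{\mathbb P}(\tau_N)$. By (7.3), $\operatorname{Tr}g(\mathcal W^\sharp)-\mathbb E\operatorname{Tr}g(\tilde{\mathcal W})\to\infty$ in probability, while $V_N$ is tight. This proves (b).

For (c), in view of (a) and (b), it remains to exclude $D_k^{\rm ev}\to0$ along a subsequence on which $\Delta\sqrt\kappa$ has a positive finite limit. There, both $V_N$ and $V_N+p_N(T-\tilde T)$ are centered with bounded variance, so all their weak limits are centered. The number $q_N(\tau_N-2)$ is bounded and bounded away from zero. Along a further subsequence, the two statistics in (7.3), centered by $\mathbb E\operatorname{Tr}g(\tilde{\mathcal W})$, therefore have weak limits with different means. Hence $D_k^{\rm ev}\not\to0$. ∎

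### 7.2. Proof of Corollary 3.4

Here $N\xi_1^2/M$ is the product of the independent variables $\chi_M^2/M$ and $(\nu-2)/\chi_\nu^2$. Both have mean one. Their $L^3$ distances from $1$ are $O(M^{-1/2})$ and $O(\nu^{-1/2})$, respectively. Thus

$$
\tau_N=2+\frac{2(M+2)}{\nu-4},\qquad\mathbb E|\zeta_1|^3\le C(N/\nu)^{3/2}=o(\sqrt N),
$$

and Theorem 3.3(c) applies. ∎

## 8. Proof of Theorem 3.5

(a) Let $\zeta_i'=\zeta_i\mathbf 1(|\zeta_i|<\sqrt N)$. By (1.1), $\zeta_i'=\zeta_i$ for all $i$ with probability tending to one. Integrating the tails and using $\mathbb E\zeta_i=0$, we obtain, uniformly in $i$,

$$
\mathbb E\zeta_i'=o(N^{-1/2}),\qquad\mathbb E(\zeta_i')^2=o(\log N),\qquad\mathbb E|\zeta_i'|^3=o(\sqrt N).
$$

The third estimate gives Condition 2.4. By (2.1), the first two give $T-M=O_{\mathbb P}(\sqrt{\log N})$ and $\hat\tau=o_{\mathbb P}(\log N)$. By monotonicity we may assume $k\asymp N/\log^3N$, and then Theorem 3.2 applies.

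(b) Put $\delta_N=\min\{1,(k\log^3N/N)^{-1/6}\}$, which tends to zero. For large $N$, let $\zeta_1$ be symmetric, with $|\zeta_1|\in\{0\}\cup[1,N^{1/8}]$ and

$$
\mathbb P(|\zeta_1|\ge s)=\delta_Ns^{-2}\qquad(1\le s\le N^{1/8}).
$$

Then $N\xi_1^2=M+\sqrt M\zeta_1$ is positive. For the finitely many remaining $N$, take $\zeta_1=0$. Condition 2.3 holds because

$$
\sup_Ns^2\,\mathbb P(|\zeta_1|\ge s)\le\sup_{N\ge s^8}\delta_N\to0 .
$$

Moreover, $\mathbb E|\zeta_1|^3\le N^{3/8}$ and $\tau_N=\delta_N(1+\frac14\log N)$. Therefore

$$
k\tau_N^3/N\ge c\,(k\log^3N/N)^{1/2}\to\infty,
$$

and Theorem 3.3(b) gives $D_k^{\rm ev}\to1$. ∎

## Appendix I. Proof of the results in Section 4

### i. Proof of Lemma 4.2

The even function $\tilde r(x)=r(\sqrt{M/n}\,(x^2-1))$ satisfies $|\tilde r'|\le C\sqrt{M/n}$ and $|\tilde r''|\le CM/n$. Up to an additive constant, $R$ is half the trace of $\tilde r$ applied to $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$. Hence $R$ is $C\sqrt M$-Lipschitz, and its Euclidean Hessian has norm at most $CM/n$.

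The Hessian on $\mathbb S_n$ has the additional term $-n^{-1}DR[Y]\,I$, so it obeys the same bound. The Ricci curvature of $\mathbb S_n$ is $M-2/n$. For large $n$ and $|\theta|\le n^{1/3}$, it follows that

$$
M/2\le\operatorname{Ric}-\theta\nabla^2R\le2M .
$$

Part (a) now follows from the Bakry–Émery criterion and Herbst's argument [2, Chapter 5]. Part (b) follows from the integrated Bochner identity

$$
\mathbb E_\theta(\operatorname{div}_\theta b)^2=\mathbb E_\theta\big[(\operatorname{Ric}-\theta\nabla^2R)(b,b)+\operatorname{Tr}(\nabla b\circ\nabla b)\big],
$$

since the covariant derivative $\nabla b$ is a compression of $Db$. By (a), $\operatorname{Var}_\theta R\le C$. As $\partial_\theta\mathbb E_\theta F=\operatorname{Cov}_\theta(F,R)$, this proves (c).

For (d), let $V$ be a standard Gaussian $M\times n$ matrix. Put

$$
Y=\sqrt n\,V/\|V\|_F,\qquad\varsigma=\|V\|_F^2/(Mn),\qquad\tilde H=(V^*V-MI)/\sqrt{Mn}.
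$$

Then $\varsigma$ is independent of $H$, and $\varsigma H=\tilde H-n^{-1}(\operatorname{Tr}\tilde H)I$. By [17, Theorem 4.6.1], $\mathbb P(\|\tilde H\|>Cx)\le2e^{-nx}$ for $x\ge1$, where $C$ depends only on $C_0$. Since $\mathbb P(\varsigma\ge1/2)\ge c$, there is $K=K(C_0)$ with $\mathbb P(\|H\|>Kx)\le Ce^{-nx}$ for $x\ge1$. Also,

$$
\mathbb E_0\operatorname{Tr}H^2=\frac{n+1-2/n}{1+2/(Mn)}=n+O(1).
$$

Thus $\mathbb E_0R=n+O(1)$, and (a) proves (d) for $\theta=0$. For general $\theta$, (a) and Jensen's inequality bound the $L^2(\mathbb Q_{n,0})$ norm of the density by $e^{C\theta^2}\le e^{Cn^{2/3}}$. The Cauchy–Schwarz inequality completes the proof. ∎

### ii. Proof of Lemma 4.3

The polynomial $\operatorname{Tr}(Y^*Y)^2$ is homogeneous of degree four. Its Euclidean Laplacian is $4(M+N+1)\|Y\|_F^2$, which is constant on $\mathbb S_N$. So on $\{\|H\|<L\}$ the spherical Laplacian of $R$ equals $-\Lambda R$ plus a constant. By (4.3), on that set

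$$
\mathcal E_\theta=\text{const}+\theta\Lambda^{-1}\|\nabla R\|_F^2=\text{const}+16\phi^2N\Lambda^{-1}\theta\,(\mathsf t_3-\mathsf t_2^2).
$$

This function is $CN^{-1/6}$-Lipschitz there. Apply Lemma 4.2(a) to a Lipschitz extension, and use Lemma 4.2(d). We find that $\mathcal E_\theta$ is within $N^{-1/2}/3$ of a constant outside an event of probability $Ce^{-cN^{1/3}}$. Since $\mathbb E_\theta\mathcal E_\theta=0$ and $|\mathcal E_\theta|\le N^C$ everywhere, we have $|\mathcal E_\theta|\le N^{-1/2}$ outside that event. This proves the first assertion.

For smooth $0\le F\le1$, put $F_t=F\circ\Phi_{\theta-t}$. Integration by parts gives

$$
\Big|\frac{\rm d}{{\rm d}t}\mathbb E_tF_t\Big|=|\mathbb E_t[F_t\mathcal E_t]|\le N^{-1/2}\,\mathbb E_tF_t+e^{-cN^{1/3}}.
$$

Grönwall's inequality proves (4.4) for smooth $F$, and approximation gives the general case.

Finally, on $\{\|H\|<L\}$ the field $\Lambda^{-1}\nabla R$ has size $O(1/N)$ and Lipschitz constant $O(1/N)$, both in operator norm. A trajectory starting in $\Omega_N$ therefore stays in this set for $|t|\le N^{1/3}$. Since $4\phi/\Lambda=N^{-1}+O(N^{-3})$, we obtain (4.5). ∎

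### iii. Proof of Lemma 4.4

Put

$$
A_j=1+x+yh_j+\beta h_j^2,\qquad\Psi(x,y)=x+ay-\frac1n\sum_j\log A_j .
$$

Near the origin of $\mathbb R^2$, the Hessian of $\Psi$ is comparable to the identity. The gradient at the origin is $O(\epsilon)$. So $\Psi$ has a real critical point $p_0=O(\epsilon)$.

Push the measure $\exp(-\frac n2\sum_jA_j(p_0)w_j^2)\,{\rm d}w$ on $\mathbb R^n$ forward by $w\mapsto(|w|^2,\sum_j h_jw_j^2)$. Compute its density at $(1,a)$ once in polar coordinates and once by Fourier inversion. This gives

$$
J_{a,\beta}(h)=C_n\int_{\mathbb R^2}e^{\frac n2\Psi(p_0+{\rm i}t)}\,{\rm d}t,
$$

where $C_n$ depends only on $n$. The formula remains valid for nearby parameters with $p_0$ held fixed.

The numbers $(t_1+t_2h_j)^2/A_j(p_0)^2$ are at most $C|t|^2$, and their average is at least $c|t|^2$. By concavity of the logarithm,

$$
\big|e^{\frac n2(\Psi(p_0+{\rm i}t)-\Psi(p_0))}\big|=\prod_j\Big(1+\frac{(t_1+t_2h_j)^2}{A_j(p_0)^2}\Big)^{-1/4}\le(1+C|t|^2)^{-cn}.
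$$

This justifies the inversion, and differentiation under the integral. After rescaling $t$ by $n^{-1/2}$, Taylor's formula and this bound show that $\int e^{\frac n2(\Psi(p_0+{\rm i}t)-\Psi(p_0))}{\rm d}t\asymp1/n$.

Let $\mathsf M$ denote the average with respect to the normalized complex weight, and put $\rho=|x|+|y|+\epsilon$. For $l\le3$, a function bounded by $\rho^l$ has $\mathsf M$-average $O(\epsilon^l)$. On the whole contour $|A_j|\ge1/2$, so

$$
A_j^{-1}=1-x-yh_j+O(\rho^2),\qquad\partial_y\Psi=a+s^2y+O(\rho^2).
$$

Integration by parts gives $\mathsf M[\partial_y\Psi]=0$ and $\mathsf M[y\,\partial_y\Psi]=-2/n$. Hence

$$
\mathsf M[y]=-\frac a{s^2}+O(\epsilon^2),\qquad\mathsf M[y^2]=\frac{a^2}{s^4}-\frac2{ns^2}+O(\epsilon^3).
$$

Consequently,

$$
\partial_{h_j}\log J_{a,\beta}=-\frac12\mathsf M\Big[\frac{y+2\beta h_j}{A_j}\Big]=-\frac12\mathsf M[y(1-x)]+h_j\Big(\frac{a^2}{2s^4}-\frac1{ns^2}-\beta\Big)+O(\epsilon^3).
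$$

The first term does not depend on $j$, so it does not contribute along the hyperplane. The second term is the derivative of the explicit expression in the lemma. ∎

### iv. Proof of Lemma 4.5

Write $\tilde X=N^{-1/2}\Sigma^{1/2}V$ with $V$ standard Gaussian. Put $G=(\tilde X^*\tilde X-z)^{-1}$, $m_N=N^{-1}\operatorname{Tr}G$ and $A=(I+m\Sigma)^{-1}$. We first show that, for $|z-\lambda_+|\le c_0$ and $\eta\ge N^{-2/3+\delta}$,

$$
\mathbb E|N(m_N-m)|^2\le C\eta^{-2}. \tag{I.1}
$$

Consider $b=N^{-1/2}\Sigma^{1/2}A\mathcal G\tilde X$ as a function of $V$. Its differential is

$$
Db[E]=-\frac zN\,\Sigma^{1/2}A\mathcal G\Sigma^{1/2}EG-\frac1N\,(\Sigma^{1/2}A\mathcal G\tilde X)E^*(\Sigma^{1/2}\mathcal G\tilde X).
$$

The equation $f(m)=z$ implies $\operatorname{Tr}A+z\operatorname{Tr}\mathcal G=zN(m_N-m)$. Using this, we compute the Gaussian divergence $\Xi=\operatorname{Tr}V^*b-\sum_{i,j}\partial b_{ij}/\partial V_{ij}$:

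$$
\Xi=N(m_N-m)\Big(z+\frac zN\operatorname{Tr}A\Sigma\mathcal G\Big)+\frac1N\operatorname{Tr}\Sigma A\mathcal G\tilde{\mathcal W}\mathcal G. \tag{I.2}
$$

By Gaussian integration by parts [15, Proposition 1.3.1], $\mathbb E|\Xi|^2\le\mathbb E\|b\|_F^2+\mathbb E\|Db\|_{HS}^2$.

Let $\mathsf F=1+N^{-1}(\|\mathcal G\|_F^2+\|G\|_F^2+\|\mathcal G\tilde X\|_F^2)$. Then $\|b\|_F$, $\|Db\|_{HS}$ and the last term of (I.2) are all $O(\mathsf F)$. We always have $\mathsf F\le C\eta^{-2}$. By (4.1) and Lemma 4.1, with high probability

$$
\mathsf F\le C(1+\eta^{-1}\operatorname{Im}m_N)\le C\eta^{-1}|z-\lambda_+|^{1/2}.
$$

Again by (4.1), with high probability the parenthesis in (I.2) is within $o(|z-\lambda_+|^{1/2})$ of

$$
z-N^{-1}\operatorname{Tr}\Sigma A^2=-mf'(m),
$$

whose modulus is comparable to $|z-\lambda_+|^{1/2}$. Dividing proves (I.1). The exceptional event is negligible because $|m_N-m|\le2/\eta$.

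Now use the Helffer–Sjöstrand formula

$$
g(x)=\frac1\pi\int_{\mathbb C}\frac{\bar\partial\tilde g(z)}{x-z}\,{\rm d}^2z .
$$

For any fixed $l$, the extension $\tilde g$ can be chosen with support in $|z-\lambda_+|\le3\kappa$ and with $|\bar\partial\tilde g|\le C_l\kappa^{-1}(|\eta|/\kappa)^l$. For large $l$, the region $|\eta|<N^{-\delta}\kappa$ contributes $o(1)$ to both traces, by the trivial resolvent bound. On the remaining region, (I.1) and Minkowski's inequality give (4.6).

For (4.7), apply (4.1) with the matrix $\Sigma^{-1}$. The error is $O(N^{1-\delta/2}\kappa^{3/2})$ in $L^1$. By Stokes' formula, the main term is determined by the boundary values

$$
\operatorname{Im}\frac{-1}{x\sigma_i(1+m(x)\sigma_i)}=\frac{\operatorname{Im}m(x)}{x|1+m(x)\sigma_i|^2}.
$$

Since $\pi^{-1}\operatorname{Im}m$ is the density of $\varrho$, this proves (4.7). ∎
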